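# Short proofs of the large sample theorems for normalized random measures with independent increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Hu gave a Bernstein–von Mises theorem for the normalized generalized gamma process (NGGP) and a posterior consistency theorem for normalized random measures with independent increments (NRMIs). We give short proofs of both by postponing the normalization. For the NGGP, one integration by parts shows that a power of the shifted latent variable is within $o(\sqrt n)$ of a gamma variable. One characteristic function then treats discrete and continuous true distributions together. The original statements need three corrections, each of which we justify.

## 1 Introduction

An NRMI (Regazzini et al., 2003) is a prior obtained by dividing a completely random measure by its total mass. The Dirichlet process (Ferguson, 1973) and the NGGP (Lijoi et al., 2007) are standard examples. Suppose that the posterior is computed from the model
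$$X_1,\dots,X_n\mid P\overset{iid}{\sim}P,\qquad P\text{ an NRMI},$$
while the data are in fact iid from a fixed law $P_0$. There are two questions.

(i) Where does the posterior concentrate?

(ii) How does it fluctuate on the scale $n^{-1/2}$?

Question (i) was studied by James (2008) for the Pitman–Yor process, by Jang et al. (2010) for species sampling priors, and by De Blasi et al. (2013) for Gibbs-type priors. For question (ii), see Lo (1983) on the Dirichlet process, and James (2008) and Franssen and van der Vaart (2022) on the Pitman–Yor process. Zhang and Hu (2022), cited below as ZH, treat (i) for NRMIs in their Theorem 5. Their focus is Theorem 13, which treats (ii) for the NGGP. We reprove both theorems.

The proof of Theorem 13 in ZH is the only one we know of. It uses posterior moment formulas, Laplace approximations, the dependent stick-breaking weights of Favaro et al. (2016), and the functional central limit theorem of Hu and Zhang (2022). It also needs separate decompositions for discrete and continuous $P_0$. We use none of these, and no earlier limit theorem for posteriors. Our inputs are the posterior formula of James et al. (2009) and, for infinite classes, textbook facts on iid empirical processes. For Theorem 5, a short lemma replaces the moment expansions.

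Read literally, the statements in ZH fail in three places.

- The coefficient $\sqrt\sigma$ in the continuous limit should be $\sqrt{\sigma(1-\sigma)}$ (Remark 7).
- Infinite classes need a condition involving the base measure (Example 8). Ours is also necessary for continuous $P_0$ and countable classes (Proposition 9).
- For non-homogeneous NRMIs and continuous $P_0$, the formula for the limit has to be changed (Example 5).

We prove both theorems in full with these corrections.

Section 2 recalls NRMIs and their posteriors. Sections 3 and 4 state the two theorems, and Section 5 discusses the method and its sources. All proofs are in Section 6.

## 2 Normalized random measures with independent increments

### 2.1 Construction of NRMIs

Let $H$ be a non-atomic probability measure on a Polish space $\mathbb X$, and let $a>0$. We write $\mu f=\int f\,d\mu$, so that $\mu1$ is the total mass of $\mu$. Let $\tilde\mu$ be a completely random measure (CRM) with Lévy intensity
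$$\nu(ds,dx)=a\rho(s|x)\,ds\,H(dx),$$
where $\int (s\wedge1)\,d\nu<\infty$ and $\int_0^\infty\rho(s|x)\,ds=\infty$ for all $x$. The NRMI is $P=\tilde\mu/\tilde\mu1$. It is *homogeneous* if $\rho$ does not depend on $x$. For $u>0$ and $k\ge1$, put
$$\psi(u)=\int(1-e^{-us})\,d\nu,\qquad \tau_k(u,x)=\int_0^\infty s^ke^{-us}\rho(s|x)\,ds .$$
Concavity gives $u\psi'(u)\le\psi(u)$, and dominated convergence gives $\psi(u)=o(u)$ as $u\to\infty$.

The process $\mathrm{NGGP}(a,\sigma,\theta,H)$ corresponds to $\rho(s)=s^{-1-\sigma}e^{-\theta s}/\Gamma(1-\sigma)$, where $0<\sigma<1$ and $\theta>0$.

### 2.2 Posterior of NRMIs

Let $Y_1,\dots,Y_K$ be the distinct observations and $n_1,\dots,n_K$ their multiplicities. ZH write $n(\pi)$ for $K$.

**Theorem 1** (James et al., 2009). *Draw $U$ with density proportional to*
$$u^{n-1}e^{-\psi(u)}\prod_{j}\tau_{n_j}(u,Y_j).$$
*Given $U=u$, draw independently a CRM $\mu_u$ with intensity $e^{-us}\nu(ds,dx)$ and variables $J_j$ with densities $s^{n_j}e^{-us}\rho(s|Y_j)/\tau_{n_j}(u,Y_j)$. The posterior is the law of $P=\mu/\mu1$, where $\mu=\mu_U+\sum_jJ_j\delta_{Y_j}$.*

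As in ZH, we always use this version of the posterior, and its normalizing constants are understood to be finite. We write $\mathrm E_n$, $\mathrm{Var}_n$ and $\Pr_n$ for operations under it, with the data held fixed. The empirical measure is $\mathbb P_n$, and all gamma laws have scale one.

## 3 Posterior consistency analysis for NRMIs

Put $r_k(u,x)=u\tau_{k+1}(u,x)/\tau_k(u,x)$. The conditional mean of $U\mu/n$ given $U=u$ is the measure
$$m_u(dx)=\frac{au}{n}\tau_1(u,x)H(dx)+\frac1n\sum_jr_{n_j}(u,Y_j)\delta_{Y_j}(dx).\tag{3.1}$$

**Lemma 2.** *For every NRMI, every sample and every measurable $f$ with $|f|\le1$,*
$$\mathrm E_nP=\mathrm E_nm_U,\qquad \mathrm E_n|Pf-m_Uf|\le 2/\sqrt n .$$

**Assumption 3.** For all $k\ge1$ and $x$, the function $u\mapsto r_k(u,x)$ is nondecreasing and less than $k$.

This is implied by Assumption 4 of ZH. As in their proof, let $C_1(x)=1-\lim_{u\to\infty}r_1(u,x)$ and $\bar C_1=P_0C_1$. Let $H_u$ be the probability measure proportional to $\tau_1(u,x)H(dx)$.

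**Theorem 4.** *Under Assumption 3, the following hold $P_0^\infty$-almost surely.*

1. *Let $P_0$ be continuous, and fix a bounded measurable $f$. In posterior probability, $U\to\infty$ and*
$$Pf-\bar C_1H_Uf\to P_0\big((1-C_1)f\big).$$
*In particular, the posterior of a homogeneous NRMI converges weakly to the point mass at $\bar C_1H+(1-\bar C_1)P_0$. For any NRMI with $\bar C_1=0$, it converges weakly to the point mass at $P_0$.*

2. *If $P_0$ is discrete, the posterior converges weakly to the point mass at $P_0$.*

**Example 5.** ZH state the limit $\bar C_1H+(1-\bar C_1)P_0$ without homogeneity. Multiply the NGGP density $\rho(s)$ by a positive function $c(x)$ with $Hc=1$. This does not change $r_k$, so Assumption 3 holds with $C_1=\sigma$. But the prior is now an NGGP with base measure $c\cdot H$. The limit is therefore $\sigma\,c\cdot H+(1-\sigma)P_0$, which differs from their formula unless $c=1$ $H$-almost everywhere.

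## 4 Bernstein–von Mises theorem for the normalized generalized gamma process

For a class $\mathbb F$ of measurable functions, let $\|z\|_{\mathbb F}=\sup_{f\in\mathbb F}|zf|$. Let $\mathrm{BL}_1$ be the set of 1-Lipschitz maps from $\ell^\infty(\mathbb F)$ to $[0,1]$. We write $R_n\mid\mathbf X\leadsto R$ if
$$\sup_{h\in \mathrm{BL}_1}|\mathrm E_nh(R_n)-\mathrm Eh(R)|\to0 .$$
Outer expectations and measurable majorants are understood where needed. Let $\mathbb B_Q$ denote the $Q$-Brownian bridge, and set
$$\tilde{\mathbb P}_n=\frac1K\sum_j\delta_{Y_j},\qquad M_n=\mathbb P_n+\frac{\sigma K}{n}(H-\tilde{\mathbb P}_n).$$
For continuous $P_0$ we have $M_n=(1-\sigma)\mathbb P_n+\sigma H$ almost surely.

**Theorem 6.** *Let $P\sim\mathrm{NGGP}(a,\sigma,\theta,H)$, and let $\mathbb F$ be a finite subset of $L_2(P_0+H)$. Then, $P_0^\infty$-almost surely,*
$$\sqrt n(P-M_n)\mid\mathbf X\leadsto R\qquad\text{and}\qquad\sqrt n(P-\mathrm E_nP)\mid\mathbf X\leadsto R,\tag{4.1}$$
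*with the following limits.*

*(i) If $P_0$ is discrete, $R=\mathbb B_{P_0}$.*

*(ii) If $P_0$ is continuous,*
$$R=\sqrt{1-\sigma}\,\mathbb B_{P_0}+\sqrt{\sigma(1-\sigma)}\,\mathbb B_H+\sqrt{\sigma(1-\sigma)}\,Z\,(P_0-H),$$
*where the two bridges and the standard normal variable $Z$ are independent.*

*More generally, let $\mathbb F$ be a $P_0$-Donsker class such that*
$$\mathbb F\text{ is }H\text{-Donsker}\quad\text{and}\quad\|H-P_0\|_{\mathbb F}<\infty.\tag{4.2}$$
*Then (4.1) holds in $\ell^\infty(\mathbb F)$ in probability. It holds almost surely if also $P_0\|f-P_0f\|_{\mathbb F}^2<\infty$.*

**Remark 7.** The statement in ZH has $\sqrt\sigma$ as the coefficient of $Z$. This is a misprint: the last step of their proof also gives $\sqrt{\sigma(1-\sigma)}$.

Their statement omits (4.2), although their proof invokes a central limit theorem in $\ell^\infty(\mathbb F)$ for the part of the posterior based on $H$. Franssen and van der Vaart (2022) make such a limit theorem an explicit hypothesis. Neither half of (4.2) can simply be dropped.

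**Example 8.** Let $H$ be uniform on $[0,1]$, and let $P_0$ be supported in $[2,\infty)$. Let $\mathbb F$ consist of the indicators of finite unions of rational intervals in $[0,1]$. This class is bounded, countable and trivially $P_0$-Donsker.

Since $P$ is discrete, some of these sets have $H$-measure arbitrarily near 1 and $P$-measure arbitrarily near 0. Hence $\sqrt n\|P-M_n\|_{\mathbb F}\ge\sigma K/\sqrt n$. This diverges for continuous $P_0$. It also diverges for $P_0\{k\}\propto k^{-3/2}$, $k\ge2$, where $K$ has order $n^{2/3}$ (Karlin, 1967).

The class $\{c1_{[0,1]}:c\in\mathbb N\}$ is Donsker for both measures, but $P-M_n$ is almost surely unbounded on it.

**Proposition 9.** *Let $P_0$ be continuous and let $\mathbb F\subset L_2(P_0+H)$ be countable. If the first convergence in (4.1) holds in probability in $\ell^\infty(\mathbb F)$, with $R$ tight, then (4.2) holds.*

## 5 Discussion

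ZH write the posterior as a random convex combination of two probability measures, and the weight is dependent on one of them. Before normalization the two parts are independent summands. The only thing left to understand is one scalar variable $T$, and Lemma 10 below does this for all samples at once.

Several ingredients have earlier sources.

- Generalized gamma subordinators at gamma times appear in Pitman and Yor (1997, Proposition 21). Zhang et al. (2024) work before normalization to study NRMI priors as $a\to\infty$.
- Catalano and Lavenant (2023) analyse the same power of the latent variable and identify the scale $n^{\sigma/(1+\sigma)}$. Theirs is the closest result to Lemma 10.
- Ley et al. (2017) compare densities with a monotone ratio through integration by parts.
- The truncation in Step 1 and the Jensen comparison in Step 4 below also occur in ZH, whose treatment is close to Franssen and van der Vaart (2022).
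- The integration over levels in Step 4 is the usual device behind multiplier inequalities (van der Vaart and Wellner, 1996, Lemma 2.9.1).

## 6 Supplementary materials

### Proof of Lemma 2

Comparing Laplace functionals shows that the law of $\mu_u$ is the law of $\tilde\mu$ weighted by $e^{\psi(u)-u\tilde\mu1}$. The factors $e^{-\psi(u)}$ and $\tau_{n_j}(u,Y_j)$ in Theorem 1 therefore cancel. So the joint law of $(U,\mu)$ has the form
$$u^{n-1}e^{-u\,\mu1}\,du\,\mathsf Q(d\mu)$$
for a $\sigma$-finite measure $\mathsf Q$ that does not depend on $u$.

Thus $W=U\mu$ has total mass $W1\sim\mathrm{Gamma}(n)$, independent of $\mu$. Since $W=(W1)P$, we get $n\mathrm E_nP=\mathrm E_nW=n\mathrm E_nm_U$.

Given $U$, the measure $W$ is completely random, so $\mathrm{Var}_n(Wf\mid U)$ is the integral of $f^2$ against a positive measure. Hence
$$\mathrm E_n(Wf-nm_Uf)^2\le \mathrm E_n\mathrm{Var}_n(W1\mid U)\le\mathrm{Var}_n(W1)=n .$$
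Also $\mathrm E_n|Wf-nPf|\le\mathrm E_n|W1-n|\le\sqrt n$. The triangle inequality completes the proof. ∎

### Proof of Theorem 4

Weak convergence of probability measures on $\mathbb X$ is determined by countably many bounded continuous functions, so it suffices to treat one $f$ with $|f|\le1$. Fix a data sequence that obeys the strong law for the countably many functions used below. Limits of random quantities are in posterior probability.

Write (3.1) as $m_u=b_uH_u+\alpha_u$, where $\alpha_u$ is the atomic part and $b_u=u\psi'(u)/n\le\psi(u)/n$. By Assumption 3, the measure $\alpha_u$ increases with $u$ and satisfies $\alpha_u\le\mathbb P_n$. By Lemma 2 we may replace $Pf$ by $m_Uf$, and
$$b_U+\alpha_U1\to1.\tag{6.1}$$

*Continuous $P_0$.* All $n_j$ equal 1. Fix an integer $L\ge1$. On $\{U\le L\}$, the left side of (6.1) is at most
$$\psi(L)/n+\mathbb P_nr_1(L,\cdot)\to P_0r_1(L,\cdot)<1 .$$
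So $U\to\infty$. On $\{U>L\}$,
$$\big|\alpha_Uf-\mathbb P_n((1-C_1)f)\big|\le\mathbb P_n\big(1-C_1-r_1(L,\cdot)\big),$$
which tends to zero as $n\to\infty$ and then $L\to\infty$. Hence $\alpha_Uf\to P_0((1-C_1)f)$. Taking $f=1$ and using (6.1) gives $b_U\to\bar C_1$. This proves part 1, because in the homogeneous case $H_u=H$ and $C_1$ is constant.

*Discrete $P_0$.* It suffices to show that $\alpha_U1\to1$. Indeed, then $b_U\to0$, and the positive measure $\mathbb P_n-\alpha_U$ has vanishing mass.

Take a finite set $A$ of atoms with $P_0(A)>1-\varepsilon$. For $x\in A$, choose $s_x>0$ in the support of $\rho(s|x)\,ds$. The function $se^{-s/s_x}$ increases strictly up to $s_x$ and decreases strictly afterwards. So the probability measures proportional to $(se^{-s/s_x})^k\rho(s|x)\,ds$ converge weakly to $\delta_{s_x}$ as $k\to\infty$. Their means are $s_xr_k(k/s_x,x)/k$, and Fatou's lemma gives
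$$\liminf_{k\to\infty}r_k(k/s_x,x)/k\ge1 .$$

Apply this with $k=n\mathbb P_n\{x\}$, and put $L=\max_{x\in A}1/s_x$. Since $k/s_x\le Ln$, monotonicity gives $\alpha_U1>1-\varepsilon$ on $\{U\ge Ln\}$ for large $n$. On $\{U<Ln\}$ we have $b_U\le\psi(Ln)/n\to0$. Together with (6.1), this gives $\Pr_n(\alpha_U1\le1-\varepsilon)\to0$. ∎

### Proof of Theorem 6

Put
$$T=\frac a\sigma(U+\theta)^\sigma,\qquad \eta(ds)=\frac{\sigma s^{-1-\sigma}e^{-s}}{\Gamma(1-\sigma)}\,ds,$$
so that $\int s\,d\eta=\sigma$ and $\int s^2\,d\eta=\sigma(1-\sigma)$. Multiplying $\mu$ in Theorem 1 by $U+\theta$ gives
$$P=\frac V{V1},\qquad V=\xi+\sum_jG_j\delta_{Y_j}.\tag{6.2}$$
Given $T$, the measure $\xi$ is a CRM with intensity $T\eta(ds)H(dx)$. The variables $G_j\sim\mathrm{Gamma}(n_j-\sigma)$ are independent of each other and of $(T,\xi)$, because their conditional laws no longer involve $U$.

**Lemma 10.** *For every sample, $T$ can be coupled with $\Gamma_K\sim\mathrm{Gamma}(K)$ so that $T\ge\Gamma_K$ and*
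$$\mathrm E_n|T-\Gamma_K|=\mathrm E_nT-K\le Cn^{\sigma/(1+\sigma)}=o(\sqrt n),$$
*where $C$ depends only on $a$, $\sigma$ and $\theta$.*

*Proof.* Substitute $t=(a/\sigma)(u+\theta)^\sigma$, for which $dt/t=\sigma\,du/(u+\theta)$. By Theorem 1, $T$ has density
$$p(t)\propto\Big(\frac u{u+\theta}\Big)^{n-1}t^{K-1}e^{-t},\qquad t>a\theta^\sigma/\sigma .$$
The first factor, extended by zero to smaller $t$, is nondecreasing. So $T$ is stochastically larger than $\Gamma_K$, and the quantile coupling has $T\ge\Gamma_K$. Next,
$$\frac{tp'(t)}{p(t)}=K-1+\frac{(n-1)\theta}{\sigma u}-t .$$
Let $c$ be the value of $t$ at $u_0=n^{1/(1+\sigma)}$. Multiply by $(1-c/t)p(t)$ and integrate over $(c,\infty)$. By parts, the left side gives $-\Pr_n(T>c)$. Therefore
$$\mathrm E_n(T-c)_+=\Pr\nolimits_n(T>c)+\mathrm E_n\Big[\Big(1-\frac cT\Big)_+\Big(K-1+\frac{(n-1)\theta}{\sigma U}\Big)\Big]\le K+\frac{n\theta}{\sigma u_0}.$$
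Hence $\mathrm E_nT-K\le c+n\theta/(\sigma u_0)$, and both terms are $O(n^{\sigma/(1+\sigma)})$. ∎

**Step 1: The data.** Let $\lambda=0$ if $P_0$ is discrete and $\lambda=1$ if it is continuous. For $g\in L_1(P_0)$,
$$\frac1n\sum_jg(Y_j)\to\lambda P_0g\quad\text{almost surely}.\tag{6.3}$$
For $\lambda=1$ this is the strong law. For $\lambda=0$, bound the absolute value of the left side by $n^{-1}\sum_{x\in A}|g(x)|+\mathbb P_n(|g|1_{A^c})$ with $A$ finite. Then let $n\to\infty$, and let $A$ increase to the set of atoms.

Put $\Lambda_n=n^{-1}\sum_j(n_j-\sigma)\delta_{Y_j}$, so that $M_n=\Lambda_n+(\sigma K/n)H$. By (6.3), $K/n\to\lambda$ and $\Lambda_ng\to(1-\lambda\sigma)P_0g$. Now use Lemma 10, with Chebyshev's inequality for $\Gamma_K$ if $\lambda=0$ and the central limit theorem if $\lambda=1$. Under the posterior,
$$(T-K)/\sqrt n\leadsto N(0,\lambda),\qquad T/n\to\lambda\ \text{ in probability}.\tag{6.4}$$

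**Step 2: Finite classes.** Fix a data sequence such that (6.3) holds for all products of two members of $\mathbb F\cup\{1\}$, and $\max_{i\le n}|f(X_i)|=o(\sqrt n)$ for all $f\in\mathbb F$. Almost every sequence qualifies, since $P_0f^2<\infty$.

Let $\mathbb V_n=(V-nM_n)/\sqrt n$, and let $g$ be in the linear span of $\mathbb F\cup\{1\}$. Conditioning on $T$ in (6.2) gives
$$\mathrm E_ne^{i\mathbb V_ng}=e^{\phi_n}\,\mathrm E_n\exp\Big\{\frac Tn\chi_n+i\sigma (Hg)\frac{T-K}{\sqrt n}\Big\},$$
where
$$\begin{aligned}
\phi_n&=-n\Lambda_n\Big[\log\Big(1-\frac{ig}{\sqrt n}\Big)+\frac{ig}{\sqrt n}\Big]\ \to\ -\tfrac12(1-\lambda\sigma)P_0g^2,\\
\chi_n&=n\iint\Big(e^{isg/\sqrt n}-1-\frac{isg}{\sqrt n}\Big)\,d\eta\,dH\ \to\ -\tfrac12\sigma(1-\sigma)Hg^2 .
\end{aligned}$$
The first limit follows from Taylor's formula. The second follows from dominated convergence, with bound $s^2g^2/2$. Since $\operatorname{Re}\chi_n\le0$, the exponential has modulus at most 1. So (6.4) gives $\mathbb V_ng\leadsto N(0,v(g))$, where
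$$v(g)=(1-\lambda\sigma)P_0g^2+\lambda\sigma(1-\sigma)Hg^2+\lambda\sigma^2(Hg)^2 .$$
In particular, $\mathbb V_n1$ is tight and $V1/n\to1$ in posterior probability.

We now normalize, using the identity
$$R_n:=\sqrt n(P-M_n)=\frac n{V1}\big(\mathbb V_n-(\mathbb V_n1)M_n\big).\tag{6.5}$$
Let $M=(1-\lambda\sigma)P_0+\lambda\sigma H$. For $f$ in the span of $\mathbb F$ we have $M_nf\to Mf$, so $R_nf\leadsto N(0,v(f-Mf))$ by Slutsky's lemma.

If $\lambda=0$, this variance is $\mathrm{Var}_{P_0}f$. If $\lambda=1$, put $\Delta=P_0f-Hf$. Then $f-Mf$ has mean $\sigma\Delta$ under $P_0$ and mean $-(1-\sigma)\Delta$ under $H$, so
$$v(f-Mf)=(1-\sigma)\mathrm{Var}_{P_0}f+\sigma(1-\sigma)\mathrm{Var}_Hf+\sigma(1-\sigma)\Delta^2 .$$
In both cases this is the variance of $Rf$. The Cramér–Wold device gives the first convergence in (4.1).

**Step 3: Centering at the posterior mean.** For the NGGP, (3.1) reads
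$$m_U=\frac U{U+\theta}\Big(\Lambda_n+\frac{\sigma T}nH\Big).$$
Put $\beta=\mathrm E_n[U/(U+\theta)]\le1$. Lemma 2 gives $\mathrm E_nP=\beta\Lambda_n+\gamma H$ with $\gamma\le\sigma\mathrm E_nT/n$. The total mass is 1, so $\gamma=\sigma K/n+(1-\beta)(1-\sigma K/n)$. Hence, by Lemma 10,
$$\mathrm E_nP-M_n=(1-\beta)(H-M_n),\qquad 0\le1-\beta\le\frac{\sigma}{1-\sigma}\cdot\frac{\mathrm E_nT-K}{n}=o(n^{-1/2}).$$
The two centerings are therefore interchangeable whenever $\|H-M_n\|_{\mathbb F}$ stays bounded. This proves the theorem for finite classes.

**Step 4: Donsker classes.** We use two standard facts from van der Vaart and Wellner (1996). Let $\mathbb F$ be $Q$-Donsker, let $z_1,z_2,\dots$ be iid with law $Q$, and put
$$S_k=\sum_{i\le k}(\delta_{z_i}-Q),\qquad \mathbb F_\delta(Q)=\{f-g: f,g\in\mathbb F,\ Q(f-g)^2<\delta^2\}.$$

- **(E1)** The class $\{f-Qf:f\in\mathbb F\}$ is totally bounded in $L_2(Q)$ and has an integrable envelope. Moreover $\|S_k\|_{\mathbb F}/k\to0$ almost surely, and $\lim_{\delta\downarrow0}\limsup_kk^{-1/2}\mathrm E\|S_k\|_{\mathbb F_\delta(Q)}=0$. See Corollaries 2.3.12 and 2.3.13 and Lemma 2.4.5 there.

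- **(E2)** Suppose that $Qf=0$ on $\mathbb F$. Let $e_i$ be iid standard exponential variables, independent of the $z_i$, and let $\mathrm E_e$ integrate over them only. Then
$$\omega_n(\delta)=\mathrm E_e\Big\|n^{-1/2}\sum_{i\le n}(e_i-1)\delta_{z_i}\Big\|_{\mathbb F_\delta(Q)}$$
tends to zero in probability as $n\to\infty$ and then $\delta\downarrow0$. It does so almost surely if $Q\|f\|_{\mathbb F}^2<\infty$. This is the equicontinuity part of the conditional multiplier central limit theorem. See Theorems 2.9.6 and 2.9.7 and their proofs.

The processes in (4.1) vanish on constants, so we may assume that $P_0f=0$ on $\mathbb F$. By (4.2) and (E1), $\|H\|_{\mathbb F}<\infty$, the class is totally bounded in $L_2(P_0+H)$, and it has a $(P_0+H)$-integrable envelope. Write $\|\cdot\|_\delta$ for the supremum over $\mathbb F_\delta(P_0+H)$, and note that $\|H\|_\delta\le\delta$.

By (E1), $\|\mathbb P_n\|_{\mathbb F}\to0$ almost surely. The same holds for $\Lambda_n$: if $\lambda=1$ then $\Lambda_n=(1-\sigma)\mathbb P_n$, and if $\lambda=0$ we apply (6.3) to the envelope. Hence $\|M_n\|_\delta\le\delta+o(1)$. Also $\|H-M_n\|_{\mathbb F}$ stays bounded, so Step 3 applies.

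Decompose $\mathbb V_n=\mathbb A_n+\mathbb D_n+\zeta_nH$, where
$$\mathbb A_n=\frac1{\sqrt n}\sum_j(G_j-\mathrm E_nG_j)\delta_{Y_j},\qquad \mathbb D_n=\frac{\xi-(\xi1)H}{\sqrt n},\qquad \zeta_n=\frac{\xi1-\sigma K}{\sqrt n}.$$
The sequence $\zeta_n=\mathbb V_n1-\mathbb A_n1$ is tight, by Step 2 and $\mathrm{Var}_n(\mathbb A_n1)\le1$. By (6.5),
$$\|R_n\|_\delta\le\frac n{V1}\Big(\|\mathbb A_n\|_\delta+\|\mathbb D_n\|_\delta+(|\zeta_n|+|\mathbb V_n1|)(\delta+o(1))\Big).\tag{6.6}$$

*The term $\mathbb A_n$.* Adding an independent $\mathrm{Gamma}(\sigma)$ variable to each $G_j$ turns $\sum_jG_j\delta_{Y_j}$ into a copy of $\sum_ie_i\delta_{X_i}$. Jensen's inequality over the added variables gives $\mathrm E_n\|\mathbb A_n\|_\delta\le\omega_n(\delta)$, with $Q=P_0$ and $z_i=X_i$.

*The term $\mathbb D_n$.* Write $\xi=\sum_ks_k\delta_{z_k}$ with $s_1\ge s_2\ge\cdots$, where the $z_k$ are iid from $Q=H$ and independent of the jumps. This choice of representation does not affect outer expectations, since Borel maps between Polish spaces are perfect. With $N_y=\#\{k:s_k>y\}$,
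$$\sqrt n\,\mathbb D_n=\int_0^\infty S_{N_y}\,dy,\qquad \mathrm E_nN_y=\eta(y,\infty)\,\mathrm E_nT .$$
Given $\varepsilon>0$, (E1) provides $\delta>0$ and $C'<\infty$ such that $\mathrm E\|S_k\|_\delta\le\varepsilon\sqrt k+C'1_{\{k\ge1\}}$ for all $k$. The constant $C'$ absorbs the finitely many small values of $k$. Condition on the jumps, then use Jensen's inequality and $s_1^3\le\sum_ks_k^3$:
$$\begin{aligned}
\sqrt n\,\mathrm E_n\|\mathbb D_n\|_\delta&\le\varepsilon\int_0^\infty\sqrt{\mathrm E_nN_y}\,dy+C'\,\mathrm E_ns_1\\
&\le\varepsilon\sqrt{\mathrm E_nT}\int_0^\infty\sqrt{\eta(y,\infty)}\,dy+C'\Big(\mathrm E_nT\int s^3\,d\eta\Big)^{1/3}.
\end{aligned}$$
Both integrals are finite, because $\eta(y,\infty)\le y^{-\sigma}e^{-y}/\Gamma(1-\sigma)$. By Lemma 10, $\mathrm E_nT\le n+o(n)$ uniformly over samples. So $\limsup_n\mathrm E_n\|\mathbb D_n\|_\delta$ is at most a fixed multiple of $\varepsilon$.

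*Conclusion.* By (6.6), $\mathrm E_n(1\wedge\|R_n\|_\delta)\to0$ as $n\to\infty$ and then $\delta\downarrow0$. This holds in probability, and almost surely under the moment condition in (E2).

Let $\Pi$ send each $f\in\mathbb F$ to a nearest point of a finite $\delta$-net of $\mathbb F$ in $L_2(P_0+H)$. For $h\in\mathrm{BL}_1$,
$$|\mathrm E_nh(R_n)-\mathrm Eh(R)|\le\mathrm E_n(1\wedge\|R_n\|_\delta)+|\mathrm E_nh(R_n\circ\Pi)-\mathrm Eh(R\circ\Pi)|+\mathrm E(1\wedge\|R\|_\delta).$$
By Step 2, the middle term tends to zero almost surely, uniformly in $h$. The last term tends to zero with $\delta$, since the Donsker properties give $R$ uniformly continuous paths. This proves both assertions for Donsker classes. ∎

**Remark 11.** If $P_0$ is discrete, then $\zeta_n\to0$ in posterior probability and $\|M_n\|_{\mathbb F}\to0$ for the centered class. Step 4 can then be run with the $L_2(P_0)$ distance, and the $H$-Donsker property can be replaced by any condition giving $\mathrm E_n\|\mathbb D_n\|_{\mathbb F}\to0$ almost surely. For instance, it suffices that $\mathbb F$ be uniformly bounded and $K=o(\sqrt n)$ almost surely, because then $\mathrm E_n\xi1=\sigma\mathrm E_nT=o(\sqrt n)$.

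### Proof of Proposition 9

Assume that $P_0f=0$ on $\mathbb F$. Then $\mathrm{Var}(Rf)=(1-\sigma)P_0f^2+\sigma(1-\sigma)Hf^2$. Convergence to a tight Gaussian process implies total boundedness and asymptotic equicontinuity for its standard deviation semimetric (van der Vaart and Wellner, 1996, Example 1.5.10). So $\mathbb F$ is totally bounded in $L_2(P_0+H)$, and in particular $\|H\|_{\mathbb F}<\infty$. With the data integrated out, $R_n$ is asymptotically equicontinuous for this distance.

Write $\xi=\sum_ks_k\delta_{z_k}$ as above. Replace the $z_k$ by independent copies $z_k'$ and subtract the two versions of $R_n$. The difference
$$\frac{\sqrt n}{V1}\sum_ks_k(\delta_{z_k}-\delta_{z_k'})$$
is again asymptotically equicontinuous. Choose $y$ with $\eta(y,\infty)=2$. Since $T/n\to1$ and $V1/n\to1$, we have $s_n>y$ and $V1<2n$ with probability tending to one. On this event the first $n$ coefficients exceed $y/(2\sqrt n)$.

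For independent symmetric vectors $w_k$ and constants $|c_k|\le1$, the contraction principle states that $\Pr(\|\sum c_kw_k\|>t)\le2\Pr(\|\sum w_k\|>t)$ (Ledoux and Talagrand, 1991, Theorem 4.4). Apply it given the coefficients, treating the terms with $k>n$ as one summand. It follows that $(S_n-S_n')/\sqrt n$ is asymptotically equicontinuous, where $S_n'$ is built from the $z_k'$. Finally, conditioning on $S_n$ and using Chebyshev's inequality for $S_n'$ gives
$$(1-\delta^2/\varepsilon^2)\Pr\big(\|S_n\|_\delta>2\varepsilon\sqrt n\big)\le\Pr\big(\|S_n-S_n'\|_\delta>\varepsilon\sqrt n\big).$$
So $S_n/\sqrt n$ is asymptotically equicontinuous on a totally bounded class, and $\mathbb F$ is $H$-Donsker. ∎
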